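# ON THE ACCELERATION OF THE UPSS METHOD BY THE SKEW-HERMITIAN PART OF A SINGULAR SADDLE POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The UPSS method of Dou, Yang and Wu was applied to non-Hermitian singular saddle point problems by Miao and Zhang (2019). We ask whether the skew-Hermitian part of the leading block can make this method faster, and by how much. We take the Hermitian part as shift matrix and compare a problem with its Hermitian counterpart, each at its own optimal parameters. We count the steps needed to reduce every initial error by a factor $\varepsilon\le 1/e$ in the energy norm of the method. Suppose that the numerical range of the leading block lies in a sector of fixed half-angle $\theta\in(0,\pi/2)$, that the constraints have rank $r\ge2$, and that the preconditioned Hermitian Schur complement is sufficiently ill conditioned. Then the largest possible speed-up has the exact order $\min\{r,\log(1/\varepsilon)\}^{\theta/\pi}$. A lower bound on the iteration count for a standard test problem is also given.

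**Keywords** Singular saddle point problem, UPSS method, semi-convergence rate, sectorial matrix.

**MSC(2010)** 65F10, 15A60.

## 1. Introduction

Discretizations of incompressible flow and many other constrained problems lead to linear systems

$$\mathcal A\mathbf x=\begin{bmatrix}A&B\\-B^*&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\-g\end{bmatrix}=b, \tag{1.1}$$

see [3]. Here $A=H+S\in\mathbb C^{n\times n}$, where $H$ is Hermitian positive definite and $S$ is skew-Hermitian, and $B\in\mathbb C^{n\times m}$ has rank $r\ge1$. In flow problems $H$ represents diffusion and $S$ represents convection. The system is singular when $r<m$, and we always assume that it is consistent.

Dou, Yang and Wu [5] combined the Uzawa method with the shift-splitting of [2] and obtained the following iteration.

**Method 1.1** (The UPSS method). *Choose Hermitian positive definite matrices $P,Q$, parameters $\alpha,\tau>0$ and vectors $x_0,y_0$. For $k=0,1,\dots$, set*

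$$\begin{cases}x_{k+1}=x_k+2(\alpha P+A)^{-1}(f-Ax_k-By_k),\\ y_{k+1}=y_k+\tau Q^{-1}(B^*x_{k+1}-g).\end{cases} \tag{1.2}$$

Its iteration matrix can be written as

$$\Gamma=(G+\mathcal A)^{-1}(G-\mathcal A),\qquad G=\begin{bmatrix}\alpha P&-B\\-B^*&\frac2\tau Q\end{bmatrix}. \tag{1.3}$$

Miao and Zhang [14] studied the semi-convergence of (1.2) for singular problems. Their experiments use $P=H$ and two viscosities. With their preconditioners, changing the viscosity amounts exactly to multiplying $S$ by ten, and all their UPSS iteration counts then increase. This suggests a question: *for $P=H$, is $S=0$ always the easiest case, and if not, how much can $S$ help?*

For $S=0$ and $P=H$, (1.2) is the parameterized Uzawa method. Its optimal convergence factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the ratio of the extreme nonzero eigenvalues of $Q^{-1}B^*H^{-1}B$, see [1, 16]. The closest work that we know on acceleration by skew terms concerns diffusion processes [6, 10, 13]. Lelièvre, Nier and Pavliotis [13] showed that an unrestricted skew-symmetric drift can raise the spectral gap from the smallest eigenvalue to the mean eigenvalue, a gain that is unbounded already in dimension two. On the other hand, lifts of reversible processes give at most a square-root gain at fixed accuracy [4, 7]. These results do not determine how the gain for (1.2) depends on the size of $S$, the rank or the accuracy.

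In this paper we determine its order. Let $|\arg u^*Au|\le\theta$ for all $u\neq0$, with $\theta\in(0,\pi/2)$ fixed. For $P=H$, $r\ge2$ and sufficiently large $\kappa$, the largest factor by which $S$ can reduce the optimal number of steps to accuracy $\varepsilon$ in the $G$-norm has the order

$$\min\{r,\log(1/\varepsilon)\}^{\theta/\pi}.$$

For the asymptotic rate, which involves no norm, the order is $r^{\theta/\pi}$. Thus an arbitrarily weak skew-Hermitian part can give an arbitrarily large speed-up, but only when both the rank and the number of required digits are large. The lower bound on the number of steps holds for each individual problem and all convergent parameters.

## 2. Speed-up of the UPSS method

We write $\operatorname{Re}X=(X+X^*)/2$, and $\|\cdot\|$ is the Euclidean or spectral norm. A matrix $X$ is *accretive* if $\operatorname{Re}X$ is positive definite. In that case $X^{-1}$ is accretive and

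$$\|t(X+tI)^{-1}\|\le1,\qquad \|X(X+tI)^{-1}\|\le1\qquad(t>0). \tag{2.1}$$

An accretive $X$ is *$\theta$-sectorial*, $0\le\theta<\pi/2$, if $|\arg u^*Xu|\le\theta$ for all $u\ne0$. For $A$ this means $\|H^{-1/2}SH^{-1/2}\|\le\tan\theta$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

Let $s_1\le\dots\le s_r$ be the nonzero eigenvalues of $Q^{-1}B^*P^{-1}B$, and put

$$\kappa=\frac{s_r}{s_1},\qquad \bar\kappa=\frac1r\sum_{j=1}^r\frac{s_r}{s_j},\qquad \chi=\frac{\lambda_{\max}(P^{-1}H)}{\lambda_{\min}(P^{-1}H)}.$$

None of these numbers depends on $S$, and $\chi=1$ when $P=H$. For $0<\varepsilon\le1/e$ put

$$\ell=\log(1/\varepsilon),\qquad L=\min\{r,\ell\}.$$

The method is semi-convergent if every initial vector gives a sequence converging to a solution $\mathbf x_\infty$. The pseudo-spectral radius $\vartheta(\Gamma)$ is the largest modulus of an eigenvalue of $\Gamma$ other than $1$.

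**Definition 2.1.** The pair $(\alpha,\tau)$ is *admissible* if $\tau s_r<2\alpha$, that is, if $G$ is positive definite. In that case let $\|e\|_G^2=e^*Ge$ and

$$E_k=\sup_{\mathbf x_0\ne\mathbf x_\infty}\frac{\|\mathbf x_k-\mathbf x_\infty\|_G}{\|\mathbf x_0-\mathbf x_\infty\|_G}.$$

For given $B,P,Q$, let $\mathrm{IT}_\varepsilon(A)$ be the least $k$ such that $E_k\le\varepsilon$ for some admissible pair. Let $\mathrm{gap}(A)$ be the supremum of $1-\vartheta(\Gamma)$ over the admissible pairs.

The following normalization is convenient. Rescale $P$ and $\alpha$ with $\alpha P$ fixed, and change variables by $P^{1/2}$ and $Q^{1/2}$. The component of $y$ in the null space of $B$ is left unchanged by (1.2) and affects nothing else. Hence $\Gamma=\hat\Gamma\oplus I$, where $\hat\Gamma$ is the UPSS matrix of a nonsingular problem with

$$P=I,\qquad Q=I,\qquad I\le H\le\chi I,\qquad B\in\mathbb C^{n\times r},\quad B^*B=\operatorname{diag}(s_1,\dots,s_r). \tag{2.2}$$

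Then $\vartheta(\Gamma)$ is the spectral radius of $\hat\Gamma$, semi-convergence means $\vartheta(\Gamma)<1$, and $E_k=\|\hat\Gamma^k\|_G$.

Convergence conditions of the next kind appear in [5, 14]. We need the exact condition, without the eigenvector-dependent factor of [14, Theorem 2.3], and obtain it by the standard energy argument.

**Lemma 2.1.** *The UPSS method is semi-convergent if and only if $(\alpha,\tau)$ is admissible. In that case, under (2.2),*

$$(1-2\chi/\alpha)\|e\|_G\le\|\hat\Gamma e\|_G\le\|e\|_G\quad\text{for all }e.$$

**Proof.** Assume (2.2), and let $e=(x,y)$ and $e_+=(x_+,y_+)=\hat\Gamma e$. By (1.3), $G(e-e_+)=\mathcal A(e+e_+)$. Therefore

$$e^*Ge-e_+^*Ge_+=(x+x_+)^*H(x+x_+). \tag{2.3}$$

Also, $\hat\Gamma e=-e$ if and only if $Ge=0$. If $\vartheta(\Gamma)<1$, summing (2.3) along an orbit gives $G\ge0$. Since $G$ is nonsingular, it is positive definite.

Conversely, let $G$ be positive definite. Then $\hat\Gamma$ is a contraction by (2.3). If $\hat\Gamma e=\lambda e$ with $|\lambda|=1$ and $e\neq0$, then $\lambda\ne-1$, so (2.3) gives $x=0$. Now (1.2) gives $By=0$, and so $e=0$, a contradiction.

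For the lower bound put $z=x-By/\alpha$ and $u=(\alpha I+A)^{-1}z$. Then $\|e\|_G^2\ge\alpha\|z\|^2$ and $x+x_+=2\alpha u$. We may assume $u\ne0$. With $t=u^*Hu/\|u\|^2\le\chi$ we have $\|z\|\ge(\alpha+t)\|u\|$. So the right side of (2.3) is at most $4\alpha t(\alpha+t)^{-2}\|e\|_G^2$, and

$$\|e_+\|_G\ge\frac{|\alpha-t|}{\alpha+t}\|e\|_G\ge(1-2\chi/\alpha)\|e\|_G.\qquad\square$$

We first bound the rate that any problem can have. The exponent comes from the next lemma, a quantitative form of the Phragmén–Lindelöf argument behind Keldysh-type completeness theorems, see [8, Chapter V].

**Lemma 2.2.** *Let $0\le\theta<\pi/2$ and $\Lambda\ge1$. Let $\varphi$ be holomorphic near the disc $|s|\le1$, with $\varphi(0)=0$. Suppose that on this disc*

(a) *$|\varphi|\le e^\Lambda$;*

(b) *$\varphi(s)\notin(-\infty,0]$ if $s\ne0$ and $\theta<|\arg s|\le\pi$;*

(c) *$|\varphi(s)|\le1$ if $s<0$.*

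*Then $|\varphi'(0)|\le C\Lambda^{2\theta/\pi}$.*

**Proof.** By increasing $\theta$ slightly and passing to the limit afterwards, we may assume that $\theta>0$ and that (b) also holds for $|\arg s|=\theta$. Put $p=\pi/(2\theta)$ and $t=e^{-\pi}\Lambda^{-1/p}$.

For $\theta\le\arg s\le2\pi-\theta$, the principal square root $\psi=\sqrt\varphi$ has positive real part. In the variable $\log s$, consider the disc with centre $\log t+i\pi$ and radius $\pi-\theta$. At its centre $|\psi|\le1$ by (c). The Schwarz lemma for functions with positive real part gives

$$1+|\psi(te^{i\gamma})|\le\frac{3\pi}{\min\{\gamma-\theta,\ 2\pi-\theta-\gamma\}},\qquad\theta<\gamma<2\pi-\theta. \tag{2.4}$$

On the remaining sector $|\arg s|\le\theta$, define

$$\psi_\pm(s)=\overline{\psi(e^{\pm2i\theta}\bar s)},\qquad \Phi=\frac{\varphi}{(1+\psi_+)^2(1+\psi_-)^2}.$$

This is possible because $3\theta\le2\pi-\theta$. The function $\Phi$ is holomorphic in the sector, and $|\Phi|\le|\varphi|\le e^\Lambda$. On the radius $\arg s=\pm\theta$ we have $|\psi_\pm|^2=|\varphi|$, so $|\Phi|\le1$ on both radii. The harmonic measure of the circular arc is $\frac4\pi\operatorname{Re}\arctan s^p\le\frac4\pi|s|^p$. By the two-constants theorem, $|\Phi|\le\exp(4\Lambda t^p/\pi)\le2$ for $|s|=t$.

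Together with (2.4), this gives

$$|\varphi(te^{i\gamma})|\le2(3\pi)^4\,\big||\gamma|-\theta\big|^{-4},\qquad|\gamma|\le\pi,\ |\gamma|\ne\theta.$$

Hence $\varphi(s)(1-se^{i\theta}/t)^4(1-se^{-i\theta}/t)^4$ is bounded by $32(3\pi)^4$ on $|s|=t$. Its derivative at $0$ is $\varphi'(0)$, and Cauchy's estimate finishes the proof. □

**Theorem 2.1.** *Let $A$ be $\theta$-sectorial, let $P,Q$ be Hermitian positive definite, and let $(\alpha,\tau)$ be admissible. If $E_k\le\varepsilon\le1/e$, then $\delta=1-\varepsilon^{1/k}$ satisfies*

$$\text{(i)}\quad\delta\le\frac{C_0\,\chi\,L^{\theta/\pi}}{\sqrt\kappa},\qquad\qquad\text{(ii)}\quad\delta\le\frac{27\chi}{\sqrt{\bar\kappa}}.$$

*Both bounds also hold for $\delta=1-\vartheta(\Gamma)$, with $r$ in place of $L$.*

**Proof.** The last statement follows from the first. Indeed, if $\vartheta(\Gamma)<\rho<1$, we may take $\varepsilon=\rho^k$ for large $k$, and then let $\rho\downarrow\vartheta(\Gamma)$.

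Assume (2.2). Lemma 2.1 gives $\delta\le2\chi/\alpha$. Put $R=\delta/(32\chi)$, so that

$$\alpha\le2\chi/\delta,\qquad R\le1/32,\qquad\alpha R\le1/16. \tag{2.5}$$

*Step 1. Reduction to order $r$.* For $|w|\le2R$ define

$$\Sigma(w)=B^*(A-\alpha wI)^{-1}B,\qquad\omega(w)=\frac{2w}{\tau(1-w^2)},\qquad\lambda=\frac{1-w}{1+w}.$$

By (2.5), $A-\alpha wI$ and $\Sigma(w)$ are accretive, and $|\lambda|\ge1-\delta/8$. Since $\|\hat\Gamma^j\|_G\le\varepsilon^{\lfloor j/k\rfloor}\le\varepsilon^{-1}(1-\delta)^j$, the Neumann series gives

$$\|(\lambda I-\hat\Gamma)^{-1}\|_G\le\frac8{7\delta\varepsilon}. \tag{2.6}$$

By (1.3), $\mathcal A-wG$ is therefore invertible, with

$$(\mathcal A-wG)^{-1}=(1+w)^{-1}(\lambda I-\hat\Gamma)^{-1}(I+\hat\Gamma)G^{-1}. \tag{2.7}$$

The Schur complement of the leading block of $\mathcal A-wG$ is $(1-w^2)(\Sigma-\omega I)$. Hence

$$Z(w)=\omega\,(\omega I-\Sigma)^{-1}$$

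is holomorphic near $|w|\le2R$. It equals $-2w/\tau$ times the $(2,2)$ block of (2.7). Let $v_1,\dots,v_r$ be the coordinate vectors, and put $\zeta(w)=v_1^*Z(w)v_1$. Then

$$\zeta(0)=0,\qquad\zeta'(0)=-\tfrac2\tau\,v_1^*\Sigma(0)^{-1}v_1.$$

For $y=\Sigma(0)^{-1}v_j$ and $x=A^{-1}By$ we have $B^*x=v_j$. So $v_j^*y=x^*Ax$ and $1=(Bv_j)^*x\le\sqrt{s_j}\,\|x\|$. Since $H\ge I$, it follows that

$$\operatorname{Re}v_j^*\Sigma(0)^{-1}v_j\ge1/s_j. \tag{2.8}$$

*Step 2. A bound in terms of the rank, and proof of* (ii). Put $\omega_0=\omega(R)$ and

$$K(w)=(\Sigma-\omega I)(\Sigma+\omega_0I)^{-1}.$$

For $|w|\le2R$ we have $|\omega|\le3\omega_0$, so $\|K\|\le4$ by (2.1). Moreover $K$ is invertible and $K(-R)=I$. Thus $U=\log(4^r/|\det K|)$ is a nonnegative harmonic function with $U(-R)=r\log4$. Harnack's inequality gives $U(0)\le3r\log4$, and $U\le9r\log4$ for $|w|\le R$. On this smaller disc $|\omega|\le\omega_0$, and therefore

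$$|\zeta|\le\|\omega(\Sigma+\omega_0I)^{-1}K^{-1}\|\le\frac{4^{r-1}}{|\det K|}\le4^{9r}\le e^{13r}. \tag{2.9}$$

A nonnegative harmonic function on $|w|<2R$ has gradient at $0$ of length at most its value at $0$ divided by $R$. So $|(\log\det K)'(0)|\le3r\log4/R$. The holomorphic functions $\operatorname{tr}\log\Sigma$ and $\operatorname{tr}\log(\Sigma+\omega_0I)$ have imaginary parts in $(-\pi r/2,\pi r/2)$, so their derivatives at $0$ have modulus at most $\pi r/R$. At $w=0$,

$$(\log\det K)'=(\operatorname{tr}\log\Sigma)'-(\operatorname{tr}\log(\Sigma+\omega_0I))'-\tfrac2\tau\operatorname{tr}\Sigma^{-1}.$$

With (2.8) we get $\frac2\tau\sum_j1/s_j\le11r/R$. Since $2/\tau>s_r/\alpha$, it follows that $\bar\kappa\le11\alpha/R\le704\chi^2/\delta^2$. This proves (ii).

*Step 3. A bound in terms of the accuracy.* Since $\delta<1$, we may assume $\kappa\ge2$ in proving (i). For $\mathbf v=(0,v_1)$ we then have

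$$\|G^{-1}\mathbf v\|_G^2=(2/\tau-s_1/\alpha)^{-1}\le\tau.$$

By (2.6), (2.7) and $\|I+\hat\Gamma\|_G\le2$,

$$|\zeta(w)|\le\frac{4|w|}{|1+w|}\cdot\frac8{7\delta\varepsilon}\le\frac1\varepsilon\qquad(|w|\le R). \tag{2.10}$$

*Step 4. Where $\zeta$ can be nonpositive.* Suppose $0<|w|\le R$ and $\zeta(w)\in(-\infty,0]$. Put $y=Z(w)v_1\ne0$. Then

$$\overline{\zeta(w)}=y^*v_1=\|y\|^2-y^*\Sigma y/\omega,$$

so $y^*\Sigma y/\omega>0$. For $x=(A-\alpha wI)^{-1}By$, the number $y^*\Sigma y$ is the conjugate of

$$x^*(A-\alpha wI)x=x^*Hx\,(1+i\sigma-\alpha'w),\qquad|\sigma|\le\tan\theta,\quad0<\alpha'\le\alpha.$$

Consequently $1/w-w=t(1+i\sigma-\alpha'w)$ for some $t>0$, and (2.5) gives $t|w|\le2$. With $\xi=1/w$ and $a=(t\alpha'-1)|w|^2$, this equation reads

$$\xi+a\bar\xi=t(1+i\sigma),\qquad-1<a\le2\alpha|w|\le1/8.$$

Taking real and imaginary parts, we find that $\operatorname{Re}\xi>0$ and

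$$|\operatorname{Im}\xi|\le\Big(1+\frac{2a}{1-a}\Big)\operatorname{Re}\xi\,\tan\theta\le(\operatorname{Re}\xi+5\alpha)\tan\theta.$$

Since $5\alpha\le1/R$, we conclude that

$$|\arg(1/w+1/R)|\le\theta. \tag{2.11}$$

*Step 5. Proof of* (i). For $|s|\le1$ put $w=Rs/(2-s)$ and $\varphi(s)=\zeta(w)$. Then $|w|\le R$, so (2.9) and (2.10) give hypothesis (a) of Lemma 2.2 with $\Lambda=13L$. Since $1/s=\frac R2(1/w+1/R)$, (2.11) gives (b). If $s<0$, then $\omega<0$ and $\|Z\|\le1$ by (2.1), which is (c). The lemma, (2.8) and (2.5) now yield

$$C(13L)^{2\theta/\pi}\ge\frac R2|\zeta'(0)|\ge\frac R{\tau s_1}\ge\frac{R\kappa}{2\alpha}\ge\frac{\kappa\delta^2}{128\chi^2}.\qquad\square$$

Next we show that the order in (i) is attained. Three lemmas are needed. The first converts eigenvalue bounds into norm bounds; more refined estimates of this type are in [15].

**Lemma 2.3.** *Let $X$ be a contraction on an $N$-dimensional Hilbert space, with spectral radius at most $1-\delta$, where $0<\delta\le1$. Then $\|X^k\|\le9^Ne^{-k\delta/2}$ for all $k\ge0$.*

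**Proof.** Let $|\lambda|=\rho=1-\delta/2$. The operator $X_\lambda=(\lambda I-X)(I-\bar\lambda X)^{-1}$ is a contraction. Its eigenvalues have modulus at least $(\rho-1+\delta)/(1-\rho(1-\delta))\ge1/3$, so $\|X_\lambda^{-1}\|\le1/|\det X_\lambda|\le3^N$. Now

$$(k+1)X^k=\frac1{2\pi i}\int_{|\lambda|=\rho}\lambda^{k+1}(I-\bar\lambda X)^{-1}X_\lambda^{-2}(I-\bar\lambda X)^{-1}\,d\lambda.$$

Test this between unit vectors. The Cauchy–Schwarz inequality and Parseval's identity give $(k+1)\|X^k\|\le9^N\rho^k/(1-\rho^2)$. This proves the claim for $k\ge2/\delta$. For smaller $k$ the claimed bound exceeds $1$. □

**Lemma 2.4** ([11, 12]). *Let $X,X_1$ be accretive matrices and $0<\beta<1$. The principal power*

$$X^\beta=\frac{\sin\pi\beta}\pi\int_0^\infty t^{\beta-1}X(X+tI)^{-1}dt$$

*is $(\beta\pi/2)$-sectorial and satisfies $\|X^\beta u\|\le2\|Xu\|^\beta\|u\|^{1-\beta}$. If $\|X_1X^{-1}\|\le a$, then $\|X_1^\beta X^{-\beta}\|\le5a^\beta$.*

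The last assertion is Kato's generalization of the Heinz inequality, with the constant rounded up.

The Riemann–Liouville fractional integral is a classical example of a nonzero sectorial operator with spectral radius zero. We use a finite-dimensional analogue, with a Hardy potential added to keep $W^*W^{-1}$ bounded.

**Lemma 2.5.** *Let $0<\theta<\pi/2$, $\beta=2\theta/\pi$ and $d\ge1$. There is a real $\theta$-sectorial $d\times d$ matrix $W$ with eigenvalues in $(0,1)$ such that*

$$\|W^*W^{-1}\|\le30,\qquad d^\beta/48\le\|\operatorname{Re}W\|\le4d^\beta.$$

**Proof.** Let $(Jx)_j=x_{j+1}$ with $x_{d+1}=0$, and let $V=\operatorname{diag}(1,1/2,\dots,1/d)$. The matrix $D=I-J+V$ is accretive, with eigenvalues $1+1/j$. So $W=(D^{-1})^\beta$ is real and $\theta$-sectorial, with eigenvalues in $(0,1)$.

By telescoping, $x_j/j=\sum_{i\ge j}(Dx)_i/(i+1)$. The dual form of Hardy's inequality [9], namely $\sum_j(\sum_{i\ge j}|a_i|/i)^2\le4\sum_i|a_i|^2$, gives $\|Vx\|\le2\|Dx\|$. Hence $\|D^{-1}\|\le2d$ and $\|(I-J)x\|\le3\|Dx\|$. Further,

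$$\|(I-J^*)x\|^2\le|x_1|^2+\|(I-J)x\|^2\le13\|Dx\|^2,$$

so $\|D^*D^{-1}\|\le6$. Lemma 2.4 gives $\|W\|\le4d^\beta$ and, on taking adjoints, $\|W^*W^{-1}\|=\|(D^*)^\beta D^{-\beta}\|\le30$.

For $x_j=j(d+1-j)$ we have $(Dx)_j=j+1$. Then $\|Dx\|^2\le4d^3$ and $\|x\|^2\ge(\sum_jx_j)^2/d\ge d^5/36$. So $\|D^\beta x\|\le2(12/d)^\beta\|x\|$, and $\|W\|\ge d^\beta/24$. Finally, $(I+tD)^{-1}$ has nonnegative entries, and by the integral formula so does $W$. Thus $\|\operatorname{Re}W\|\ge\|W\|/2$. □

**Theorem 2.2.** *Let $0<\theta<\pi/2$, let $1\le d<r$ be integers, and let*

$$\kappa\ge\frac{2560\,d^{2\theta/\pi}}{\sin\theta\cos^2\theta}.$$

*There is a real singular problem (1.1) with $n=m=r+1$, $\operatorname{rank}B=r$ and $A$ $\theta$-sectorial, which has $s_r/s_1=\kappa$ for $P=H$, $Q=I$, and for which some admissible pair gives*

$$\vartheta(\Gamma)\le1-\frac\eta4,\qquad E_k\le81^de^{-k\eta/8}\quad(k\ge0),\qquad\text{where}\quad\frac{\sqrt{\sin\theta}\;d^{\theta/\pi}}{90\sqrt\kappa}\le\eta\le1.$$

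**Proof.** Take $\beta$ and $W$ from Lemma 2.5, and put $T=I+W$ and $Y=T^{-1}$. By (2.1), $\|Y\|\le1$ and $\|WY\|\le1$. Hence $\|W^*Y\|\le30$ and $\|(\operatorname{Re}T)Y\|\le33/2$. Let

$$\mu=\frac{\sin\theta}{40},\qquad0<\eta\le\eta_0=\frac{\mu\cos\theta}4,\qquad\alpha=\frac\mu\eta,\qquad\tau=2\eta.$$

Note that $\eta^2\le\mu/4$ and $\alpha\ge4$. The value of $\eta$ is chosen at the end.

*Step 1. The main block.* On real symmetric matrices, the map $X\mapsto\operatorname{Re}(XY)$ does not increase the norm $\|XY\|$, because $\|Y\|\le1$. So the equation

$$H_0=\operatorname{Re}T-\eta^2\operatorname{Re}Y+\mu\operatorname{Re}(H_0Y)$$

has a unique real symmetric solution. It depends continuously on $\eta$, and $\|H_0Y\|\le17/(1-\mu)\le18$. Define

$$M=\mu H_0-\eta^2I,\qquad A_0=T+MY.$$

Then $\operatorname{Re}A_0=H_0$ and $\|MY\|\le20\mu=\frac12\sin\theta$. Hence $I+MY$ is $\theta$-sectorial, and so is $A_0=W+(I+MY)$. Since $\operatorname{Re}T\ge I$, we also obtain

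$$\tfrac12\operatorname{Re}T\le H_0\le\tfrac32\operatorname{Re}T,\qquad\tfrac\mu4\operatorname{Re}T\le M\le\tfrac{3\mu}2\operatorname{Re}T,\qquad\frac{d^\beta}{96}\le\|H_0\|\le8d^\beta. \tag{2.12}$$

*Step 2. Its eigenvalues.* Apply (1.2) with $A=A_0$, $P=H_0$ and $B=Q=I_d$. The numbers $s_j$ are the eigenvalues of $H_0^{-1}$. They are at most $2$, so the pair $(\alpha,\tau)$ is admissible. Each eigenvalue of the iteration matrix is $\lambda=(1-w)/(1+w)$, where $w\ne0$ and $\mathcal A-wG$ is singular. Eliminating $y$ and writing $w=\eta z$, we find that the matrix

$$Mz^2-A_0z+I=(zM-T)(zI-Y)$$

is singular. Either $z$ is an eigenvalue of $Y$, and then $z\in(1/2,1)$, or $z=u^*Tu/u^*Mu$ for some $u\neq0$. In the second case (2.12) gives $\operatorname{Re}z\ge2/(3\mu)$ and $|z|\le4/(\mu\cos\theta)=1/\eta_0$. In both cases $\operatorname{Re}w\ge\eta/2$ and $|w|\le1$. Therefore

$$|\lambda|^2=1-\frac{4\operatorname{Re}w}{|1+w|^2}\le1-\frac\eta2.$$

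*Step 3. The singular problem.* Put $s=\alpha/\tau=\mu/(2\eta^2)\ge2$ and

$$A=A_0\oplus I_{r-d}\oplus1,\qquad B=I_d\oplus\sqrt s\,I_{r-d}\oplus0,\qquad P=\operatorname{Re}A,\qquad Q=I.$$

Then $s_r=s$, and the pair is still admissible. A scalar block with $A=P=Q=1$ and $B=\sqrt s$ has the characteristic equation

$$(\alpha+1)\lambda^2-2(\alpha-\tau s)\lambda+\alpha-1=0. \tag{2.13}$$

Here $\tau s=\alpha$, so $|\lambda|^2=(\alpha-1)/(\alpha+1)\le1-\eta$. The last block contributes the eigenvalue $(\alpha-1)/(\alpha+1)$ to $\hat\Gamma$. Thus $\hat\Gamma$ is a $G$-orthogonal sum of contractions of order at most $2d$, each with spectral radius at most $1-\eta/4$. Lemma 2.3 gives the bound on $E_k$.

Finally, $s_r/s_1=\mu\|H_0\|/(2\eta^2)$ is continuous in $\eta$ and tends to infinity as $\eta\to0$. By (2.12), its value at $\eta_0$ is at most $2560d^\beta/(\sin\theta\cos^2\theta)$. So it equals $\kappa$ for some $\eta\le\eta_0$. For this $\eta$, (2.12) gives $\eta^2\ge d^\beta\sin\theta/(7680\kappa)$. □

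We can now answer the question of Section 1. Below, $\mathrm{IT}_\varepsilon(H)$ and $\mathrm{gap}(H)$ refer to the problem with the same $B,P,Q$ and with $S$ deleted.

**Theorem 2.3.** *There are absolute constants $c,C_1>0$ with the following property. Let $0<\theta<\pi/2$, $r\ge2$, $0<\varepsilon\le1/e$ and*

$$\kappa\ge\frac{C_1L^{2\theta/\pi}}{\sin\theta\cos^2\theta}.$$

*Then*

$$c\sqrt{\sin\theta}\;L^{\theta/\pi}\ \le\ \sup\frac{\mathrm{IT}_\varepsilon(H)}{\mathrm{IT}_\varepsilon(A)}\ \le\ C_1L^{\theta/\pi}, \tag{2.14}$$

*where the supremum is over all singular problems (1.1) and matrices $Q$ such that $A$ is $\theta$-sectorial, $\operatorname{rank}B=r$, $P=H$ and $s_r/s_1=\kappa$. The upper bound needs only $\kappa\ge C_1L^{2\theta/\pi}$.*

*The same statements hold for $\mathrm{gap}(A)/\mathrm{gap}(H)$, with $r$ in place of $L$ throughout.*

**Proof.** Take $C_1\ge\max\{4C_0^2,2560\}$. Then the right side of Theorem 2.1(i) is at most $1/2$, and so $\ell/k=-\log(1-\delta)\le2\delta$. Applying that theorem to $A$, and to $H$ with angle $0$, gives

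$$\mathrm{IT}_\varepsilon(A)\ge\frac{\ell\sqrt\kappa}{2C_0L^{\theta/\pi}},\qquad\mathrm{IT}_\varepsilon(H)\ge\frac{\ell\sqrt\kappa}{2C_0}. \tag{2.15}$$

For the Hermitian problem, take the parameters $\alpha=(\kappa+1)/(2\sqrt\kappa)$ and $\tau=2\alpha/(s_1+s_r)$, which correspond to those of [1, 16]. The singular value decomposition of $B$ in (2.2) splits $\hat\Gamma$ $G$-orthogonally into scalars $(\alpha-1)/(\alpha+1)$ and blocks of order two satisfying (2.13) with $s=s_j$. Since $(\alpha-\tau s_j)^2\le\alpha^2-1$,

$$\vartheta(\Gamma)=\sqrt{\frac{\alpha-1}{\alpha+1}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le1-\frac1{\sqrt\kappa}.$$

Lemma 2.3 gives $\mathrm{IT}_\varepsilon(H)\le12\ell\sqrt\kappa$. With (2.15) and $C_1\ge24C_0$, this proves the upper bound.

For the lower bound, use Theorem 2.2 with $d=\min\{r-1,\lfloor\ell\rfloor\}$, so that $L/2\le d\le L$. It gives

$$\mathrm{IT}_\varepsilon(A)\le\Big\lceil\frac{8(\ell+d\log81)}\eta\Big\rceil\le\frac{45\ell}\eta\le\frac{C\,\ell\sqrt\kappa}{\sqrt{\sin\theta}\;L^{\theta/\pi}}.$$

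The second inequality in (2.15) completes the proof of (2.14).

For the gaps, the computation above and Theorem 2.1 give $\kappa^{-1/2}\le\mathrm{gap}(H)\le C_0\kappa^{-1/2}$ and $\mathrm{gap}(A)\le C_0r^{\theta/\pi}\kappa^{-1/2}$. Theorem 2.2 with $d=r-1$ gives a problem with $\mathrm{gap}(A)\ge\eta/4$. □

**Remark 2.1.** Letting $\theta\uparrow\pi/2$ settles the case of unrestricted $S$. For $P=H$ and $r\ge2$, the supremum of the speed-up over all problems with $\kappa\ge C_1L$ has the exact order $\sqrt{\min\{r,\log(1/\varepsilon)\}}$.

**Remark 2.2.** For $P=H$, Theorem 2.1(ii) gives $\mathrm{gap}(A)/\mathrm{gap}(H)\le27\sqrt{\kappa/\bar\kappa}$ for every $S$. So if a fixed proportion of the $s_j$ are within a fixed factor of $s_1$, the gain is bounded. The constants above have not been optimized, and sharpness is asserted only for $P=H$.

## 3. An example

In this section Theorem 2.1 is applied to the test problem of [14]. The estimates are analytic, and no new computations are reported.

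**Example 3.1.** Let $q\ge8$ be even, $h=1/(q+1)$ and $\nu>0$. With the $q\times q$ matrices $T_0=\operatorname{tridiag}(-1,2,-1)$ and $F_0=\operatorname{tridiag}(-1,1,0)$, put $\Delta=I\otimes T_0+T_0\otimes I$ and

$$H=\frac\nu{h^2}\begin{bmatrix}\Delta&0\\0&\Delta\end{bmatrix},\qquad\hat B=\frac1h\begin{bmatrix}I\otimes F_0\\F_0\otimes I\end{bmatrix},\qquad B=[\hat B\ \ b_1\ \ b_2].$$

Here $b_1$ and $b_2$ are the sums of the first and of the last $q^2/2$ columns of $\hat B$, so $r=q^2$. The preconditioners of [14] are $P=H$ and $Q=\frac{h^2}{4\nu}\operatorname{diag}(B^*B)$. There $S$ is a centred convection matrix. We allow any skew-Hermitian $S$.

Since $F_0F_0^*\le T_0$, we have $\hat B\hat B^*\le2H/\nu$. The entries of $Q$ that belong to $\hat B$ are at least $1/(2\nu)$. Hence $H^{-1/2}BQ^{-1}B^*H^{-1/2}$ differs by a matrix of rank at most two from a Hermitian matrix of norm at most $4$. It follows that $s_{r-2}\le4$.

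Next, $\|hb_1\|^2=5q/2$, and the lower half of $hb_1$ is $z=(e_1-e_{q/2+1})\otimes\mathbf 1$, where $e_j$ are coordinate vectors and $\mathbf 1$ is the vector of ones. Take $u=\phi\otimes\phi$ with $\phi_j=\sin(j\pi h)$. Then

$$u^*\Delta u\le\frac{\pi^2}2<5,\qquad|z^*u|=\Big(\cos\frac{\pi h}2-\sin\pi h\Big)\sum_j\phi_j\ge\frac q4.$$

Therefore

$$s_r\ge\frac{8\nu}{5q}\,b_1^*H^{-1}b_1\ge\frac8{5q}\,\frac{|z^*u|^2}{u^*\Delta u}\ge\frac q{50},\qquad\bar\kappa\ge\frac{r-2}r\cdot\frac{s_r}4\ge\frac q{400}.$$

By Theorem 2.1(ii), for every viscosity, every $S$ and every admissible pair,

$$1-\vartheta(\Gamma)\le\frac{540}{\sqrt q}.$$

The same theorem gives $\mathrm{IT}_\varepsilon(A)\ge c\sqrt q\,\log(1/\varepsilon)$ for all sufficiently large $q$. With these preconditioners, no convection term and no choice of parameters gives a mesh-independent rate.

For $q=16,32,64$, the counts reported in [14] are $36,54,81$ when $\nu=1$, and $62,83,114$ when $\nu=0.1$. They grow roughly like $\sqrt q$. The agreement is only qualitative: those runs use one initial vector and a residual test, and our constants are too large to constrain such small meshes.

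## References

[1] Z. Z. Bai, B. N. Parlett, Z. Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math., 2005, 102, 1–38.

[2] Z. Z. Bai, J. F. Yin, Y. F. Su, *A shift-splitting preconditioner for non-Hermitian positive definite matrices*, J. Comput. Math., 2006, 24, 539–552.

[3] M. Benzi, G. H. Golub, J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 2005, 14, 1–137.

[4] F. Chen, L. Lovász, I. Pak, *Lifting Markov chains to speed up mixing*, Proc. 31st ACM Symposium on Theory of Computing, 1999, 275–281.

[5] Y. Dou, A. L. Yang, Y. J. Wu, *A new Uzawa-type iteration method for non-Hermitian saddle-point problems*, East Asian J. Appl. Math., 2017, 7, 211–226.

[6] A. B. Duncan, N. Nüsken, G. A. Pavliotis, *Using perturbed underdamped Langevin dynamics to efficiently sample from probability distributions*, J. Stat. Phys., 2017, 169, 1098–1131.

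[7] A. Eberle, F. Lörler, *Non-reversible lifts of reversible diffusion processes and relaxation times*, arXiv:2402.05041, 2024.

[8] I. C. Gohberg, M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, Amer. Math. Soc., Providence, RI, 1969.

[9] G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

[10] C. R. Hwang, S. Y. Hwang-Ma, S. J. Sheu, *Accelerating Gaussian diffusions*, Ann. Appl. Probab., 1993, 3, 897–913.

[11] T. Kato, *Fractional powers of dissipative operators*, J. Math. Soc. Japan, 1961, 13, 246–274.

[12] T. Kato, *A generalization of the Heinz inequality*, Proc. Japan Acad., 1961, 37, 305–308.

[13] T. Lelièvre, F. Nier, G. A. Pavliotis, *Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion*, J. Stat. Phys., 2013, 152, 237–274.

[14] S. Miao, J. Zhang, *On the UPSS method for non-Hermitian singular saddle point problems*, J. Appl. Anal. Comput., 2019, 9, 2308–2317.

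[15] O. Szehr, D. Reeb, M. M. Wolf, *Spectral convergence bounds for classical and quantum Markov processes*, Comm. Math. Phys., 2015, 333, 565–595.

[16] B. Zheng, Z. Z. Bai, X. Yang, *On semi-convergence of parameterized Uzawa methods for singular saddle point problems*, Linear Algebra Appl., 2009, 431, 808–817.
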